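# Rational Steiner points in trees with minimum number of Steiner points and bounded edge-length

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the *Steiner tree problem with minimum number of Steiner points and bounded edge-length* (STP-MSPBEL) has an optimal solution with rational coordinates whenever the terminals and the edge bound are rational. We prove that in the Euclidean plane it always does, and indeed that every feasible topology can be realized with rational Steiner points. We also prove that some rational instance in three-dimensional space has a unique optimal tree, and that this tree has an irrational Steiner point. Thus rational optimal trees are guaranteed in $\mathbb R^d$ exactly when $d\le 2$.

*Keywords:* Steiner trees; Bounded edge-length; Bottleneck Steiner trees; Rational coordinates; Exact computation

## 1. Introduction

An instance of STP-MSPBEL consists of a set $P$ of $n$ terminals in Euclidean space $\mathbb R^d$ and a bound $R>0$. A tree is *feasible* if its vertices include $P$ and none of its edges is longer than $R$. The vertices outside $P$ are *Steiner points*, and a feasible tree with as few of them as possible is *optimal*.

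Lin and Xue [9] introduced the planar problem. Their discussion of its complexity touches twice on the coordinates of Steiner points. Their reduction passes between a problem with integer Steiner points and one with real Steiner points. Their argument for membership in NP calls on a geometric algorithm for a given topology [10], without specifying how the points are encoded. This suggests a question: *if the input is rational, can an optimal tree be written down with rational coordinates?*

One might expect a negative answer. The classical Steiner minimum tree of $(0,0),(1,0),(0,1)$ already involves $\sqrt3$. In STP-MSPBEL the edge bounds may leave a Steiner point no freedom, so rounding is not available, and the natural construction by repeatedly intersecting circles produces nested square roots.

Later work has dealt with approximation [5,6] and with exact algorithms [2,13]. The recent algorithm of Woo and Shin [13] returns its branch points as real algebraic numbers. Irrational solutions are known to be unavoidable for art galleries [1], and even for convex problems such as second-order cone programs [4] and convex inequalities of degree six [12]. We know of no earlier treatment of the question for STP-MSPBEL.

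In this paper, we answer it in every dimension. In the plane, a rational instance always has a rational optimal tree. More generally, the Steiner points can be taken in any real field containing $R^2$ and the coordinates of the terminals. For each $d\ge3$, there is a rational instance with no rational optimal tree.

Section 2 proves the planar result and draws two consequences. Section 3 constructs the instance in space. Section 4 contains concluding remarks.

## 2. Rational optimal trees in the plane

Throughout this section $K$ is a subfield of $\mathbb R$. A point is *over* $K$ if its coordinates lie in $K$. It is convenient to give each edge its own bound.

**Problem 1** (*Placement for a given topology*). Let $T$ be a finite tree. Some of its vertices, at least one, are terminals with prescribed positions in $K^2$. Each edge $uv$ has a bound $R_{uv}>0$ with $R_{uv}^2\in K$. Choose positions $x_v\in\mathbb R^2$ for the other vertices so that $|x_u-x_v|\le R_{uv}$ for every edge.

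Let $X$ be the set of solutions, which we call *feasible placements*, and assume that it is nonempty. The set $X$ is convex. Call an edge *taut* if it attains its bound in every feasible placement.

The vector $x_u-x_v$ of a taut edge is the same throughout $X$. Otherwise, the average of two placements with different vectors would make the edge strictly shorter. Let $F$ be the field generated over $K$ by the coordinates of the vectors of all taut edges. We will show that $F=K$.

Averaging also gives a feasible placement in which every edge that is not taut is strictly shorter than its bound. Call such a placement *interior*.

The first lemma compares a solution with its real conjugates. Conjugation is a familiar tool for rationality questions in convex algebraic geometry; see, for example, [11].

**Lemma 2.** *The feasible placements over $F$ are dense in $X$. The only embedding of $F$ into $\mathbb R$ that fixes $K$ is the inclusion.*

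**Proof.** Let $A$ be the affine space of all placements in which every taut edge has its prescribed vector. It is defined by linear equations over $F$, so its points over $F$ are dense in it. The interior placements form an open subset of $A$. They are dense in $X$, because a proper convex combination of an interior placement and a feasible placement is interior. This proves the first assertion and provides an interior placement $x$ over $F$.

Let $\sigma:F\to\mathbb R$ be an embedding fixing $K$, and apply it to every coordinate of $x$. In $\sigma(x)$ the terminals have not moved, and every taut edge $uv$ has squared length $\sigma(R_{uv}^2)=R_{uv}^2$.

For small $t>0$, the placement $(1-t)x+t\sigma(x)$ is feasible: taut edges satisfy their bounds by convexity, and the others by continuity. Its taut edges therefore have the same vectors as in $x$. Hence $\sigma$ fixes the generators of $F$. □

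Let $\widehat K$ be the smallest subfield of $\mathbb R$ that contains $K$ and is closed under square roots of positive elements. The next lemma rests on the idea of constructing feasible regions from the leaves upward by intersecting discs, as in [2,10]. It is the only step that needs the plane.

**Lemma 3.** $F\subseteq\widehat K$.

**Proof.** Fix an interior placement $x$. If a Steiner point has taut edges, they cannot all point into one open half-plane. Otherwise a small move of that point would shorten all of them and preserve feasibility.

Root $T$ arbitrarily. Working upward, we show that for every taut edge from a vertex $v$ to its parent $p$ there are $c_v\in\widehat K^2$ and $\lambda_v\in\widehat K$ with
$$x_v-c_v=\lambda_v(x_p-x_v),\qquad \lambda_v\ge0. \tag{1}$$
This implies $x_p-c_v=(1+\lambda_v)(x_p-x_v)$. In particular, $x_p$ lies on the circle with center $c_v$ and radius $(1+\lambda_v)R_{vp}\in\widehat K$.

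Let $v$ be any vertex incident with a taut edge. There are three cases.

(i) The vertex $v$ is a terminal. Then $x_v\in\widehat K^2$.

(ii) The vertex $v$ is a Steiner point, and its taut edges to two children $w,w'$ have different directions. The points $c_w,c_{w'}$ lie on different open rays from $x_v$, so they are distinct. Thus $x_v$ is a common point of two circles with distinct centers, whose centers and radii are over $\widehat K$. Again $x_v\in\widehat K^2$.

In these two cases (1) holds with $c_v=x_v$ and $\lambda_v=0$.

(iii) Neither case applies. By the half-plane observation, $v$ has a taut edge to a child $w$ and a taut edge in the opposite direction to its parent $p$. Then (1) holds with $c_v=c_w$ and $\lambda_v=(1+\lambda_w)R_{wv}/R_{vp}$.

Now consider a connected component of the taut edges. Its top vertex falls under (i) or (ii), so it is over $\widehat K$. Going downward, the formula $x_v=(c_v+\lambda_vx_p)/(1+\lambda_v)$ shows that all its vertices are over $\widehat K$. □

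**Theorem 4.** *If Problem 1 has a solution, then its solutions over $K$ are dense among all its solutions. In particular, every planar instance of STP-MSPBEL with $P\subset K^2$ and $R^2\in K$ has an optimal tree over $K$.*

**Proof.** By Lemma 3, $F$ lies in a finite tower of quadratic extensions of $K$, so $[F:K]$ is a power of two. Write $F=K(\alpha)$.

If $F\ne K$, the minimal polynomial of $\alpha$ has even degree. It has real coefficients, distinct roots and the real root $\alpha$, so it has a second real root. That root defines a second embedding of $F$ into $\mathbb R$ fixing $K$, contrary to Lemma 2. Hence $F=K$, and Lemma 2 gives the density.

For the last assertion, use the topology of an optimal tree. No two vertices coincide in a feasible placement of it, since merging them would save a Steiner point. □

The *bottleneck Steiner tree problem* minimizes the longest edge of a tree with at most $k$ Steiner points. Theorem 4 determines the field needed for its solutions.

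**Corollary 5.** *Let $\ell>0$ be the optimal bottleneck length for rational terminals in the plane. Some optimal bottleneck tree is over $\mathbb Q(\ell^2)$, and every field over which there is an optimal bottleneck tree contains $\mathbb Q(\ell^2)$.*

**Proof.** Apply Theorem 4 to an optimal topology, with all bounds equal to $\ell$ and $K=\mathbb Q(\ell^2)$. Conversely, $\ell^2$ is the squared length of an edge in every optimal tree. □

**Corollary 6.** *A planar instance of STP-MSPBEL with $n$ terminals, whose coordinates and bound are rationals of at most $\tau$ bits, has an optimal tree whose coordinates are rationals of $\tau2^{O(n)}$ bits each.*

**Proof.** We use two bounds from [3] for a solvable system of $O(m)$ quadratic equations and inequalities in $m$ real variables with $s$-bit integer coefficients. First, it has a solution whose coordinates are roots of nonzero integer polynomials with coefficients of $s2^{O(m)}$ bits. Second, if it consists of strict inequalities, it has a rational solution of $s2^{O(m)}$ bits.

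Subdividing a spanning tree shows that the optimum is at most $n2^{O(\tau)}$. Suppress the degree-two Steiner points of an optimal tree. This gives an instance of Problem 1 with $O(n)$ vertices and bounds of $O(\tau+\log n)$ bits.

Its taut vectors are rational by Theorem 4. The first bound, with the edge vectors included among the variables, shows that they have $\tau2^{O(n)}$ bits. Use these vectors to eliminate variables. The interior placements are then described by strict inequalities, and the second bound applies. Finally, restore the suppressed points at equal spacing. □

## 3. An irrational optimal tree in space

In this section $R=1$. We first construct a tree whose edge bounds force an irrational point. We then add terminals that force its topology.

A *frame* is a straight-line tree in $\mathbb R^3$ without self-intersections, whose vertices are leaves or *junctions* of degree three or four. Its edges are called *segments*.

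A frame is *balanced* if its segments have positive weights such that, at every junction, the weighted sum of the unit vectors along the incident segments is zero. It is *$\varepsilon$-square* if at every junction these unit vectors lie within $\varepsilon$ of distinct members of $\{\pm e_1,\pm e_2\}$, for some orthonormal pair $e_1,e_2$ depending on the junction.

We use Hilbert's irreducibility theorem in the following form [8, Chapter 9]: if a polynomial in one variable is irreducible over $\mathbb Q(s_1,\dots,s_m)$, then the rational parameter values at which it stays irreducible of the same degree are dense in $\mathbb R^m$.

**Lemma 7.** *For every $\varepsilon>0$ there is a balanced $\varepsilon$-square frame with rational leaves and rational segment lengths, having a junction whose coordinates generate a cubic field.*

**Proof.** The frame will have a central junction $p$ on a circle $C$, and two further junctions at the points nearest to $p$ on two circles $\Omega_1,\Omega_2$. Each junction is also joined to two leaves on the axis of its circle.

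*Step 1: two conics.* Let $q=(1,0,0)$. Given angles $\gamma,\varphi,\theta$, put
$$\nu=(0,\sin\theta,\pm\cos\theta),\qquad e=\cos(\gamma+\varphi)\,q+\sin(\gamma+\varphi)\,\nu,\qquad b=\frac1{2\cos\gamma}.$$
Let $\Omega$ be the circle with axis $\mathbb Re$, center $(b\cos\varphi)e$ and radius $b\sin\varphi$. For acute $\gamma$ and $\varphi$, its nearest point to $q$ is $b(\cos\gamma\,q+\sin\gamma\,\nu)$, at distance $b$. We use the plus sign for $\Omega_1$ and the minus sign for $\Omega_2$, and index their parameters accordingly.

Let $\rho(p)$ be the distance from $p$ to the axis. The equation $\operatorname{dist}(p,\Omega)=b$ reads
$$|p|^2=2b\cos\varphi\,(p\cdot e)+2b\sin\varphi\,\rho(p).$$
Apply the inversion $w=p^*=p/|p|^2$, which fixes $q$. After isolating $\rho(w)$ and squaring, we obtain
$$|w|^2=\cos^2\gamma+\left(\frac{\cos\gamma\cos\varphi-w\cdot e}{\sin\varphi}\right)^2 .$$
The two equations are equivalent near $q$. In the plane of points $w=(1+x,y,0)$, the second defines a conic $\Gamma$ through $q$:
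$$(1+x)^2+y^2=\cos^2\gamma+(\sin\gamma+\lambda x+\mu y)^2, \tag{2}$$
where
$$\lambda=-\frac{\cos(\gamma+\varphi)}{\sin\varphi},\qquad \mu=-\frac{\sin(\gamma+\varphi)\sin\theta}{\sin\varphi}.$$

*Step 2: a planar starting frame.* Take
$$\gamma_1=\gamma_2=45^\circ,\qquad \cot\varphi_1=\tfrac12,\qquad \cot\varphi_2=\tfrac74,\qquad \theta_1=\theta_2=0 .$$
The conics become
$$\Gamma_1:\ y^2=-\tfrac32x-\tfrac78x^2,\qquad \Gamma_2:\ y^2=-\tfrac{11}4x-\tfrac{23}{32}x^2 .$$
They have a double intersection at $q$ and two simple nonreal intersections, given by $x=8$, $y^2=-68$. The circle through these three points is $x^2+y^2+x/2=0$. Its inverse $C$ has center $(3/2,0,0)$ and radius $1/2$.

Put $p=q$. Join it to the leaves $(3/2,0,\pm1/2)$ on the axis of $C$, and to its nearest points $p_1,p_2=(1/2,0,\pm1/2)$ on $\Omega_1,\Omega_2$. These four segments form a right-angled cross.

The ray from $p$ through $p_j$ meets the axis of $\Omega_j$ in a point $f_j$ beyond $p_j$. This ray is perpendicular to the segment from $p_j$ to the origin. Join $p_j$ to the leaves $\delta f_j$ and $(1+\delta)f_j$, where $\delta>0$. The three directions at $p_j$ positively span their plane.

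Fix $\delta$ so small that the resulting frame is $\varepsilon/2$-square. All later perturbations will be small enough to keep it $\varepsilon$-square and free of self-intersections.

Under perturbation, the two nonreal intersections persist as a complex conjugate pair. We keep $p^*$ at a real intersection of the conics, and define $C$ as the inverse of the real circle through $p^*$ and that pair. We keep each $p_j$ nearest to $p$ on $\Omega_j$, and keep the leaves on their axes. The three segments at $p_j$ then remain coplanar, so they can be balanced for any positive weight on $pp_j$.

Let $d_j$ be the unit vector from $p$ to $p_j$. Let $t$ be the unit tangent of $C$ at $p$ with positive second coordinate, and put $\tau_j=d_j\cdot t$. Suppose that
$$\tau_1,\tau_2\ne0\quad\text{and}\quad \tfrac12<-\tau_1/\tau_2<2. \tag{3}$$
Then $|\tau_2|d_1+|\tau_1|d_2$ is perpendicular to $t$, so it lies in the plane of the other two segments at $p$. Their directions are near $-d_1$ and $-d_2$, so they cancel it with positive weights. Thus (3) makes the frame balanced.

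*Step 3: achieving (3).* Vary only $(\theta_1,\theta_2)$ near $(0,0)$, keeping $p=q$. We have
$$d_j=(-1,\sin\theta_j,\pm\cos\theta_j)/\sqrt2 .$$
The projection of $d_j$ onto the plane of the conics is normal at $q$ to the inverse of $\Gamma_j$. Consequently three conditions are equivalent: $\tau_1=\tau_2$, $\theta_1=\theta_2$, and tangency of the conics at $q$.

Let $\theta_1=\theta_2=s$ be small and nonzero. We claim that $\tau_1\ne0$. Otherwise the circle $C^*$ is tangent to both conics at $q$ and contains their other two intersections. It then belongs to their pencil. Comparing quadratic parts in (2), some nontrivial combination of the forms $(\lambda_jx+\mu_jy)^2$ is a multiple of $x^2+y^2$.

This requires the vectors $(\lambda_j,\mu_j)$ to be orthogonal or parallel. They are not orthogonal, because the $\mu_j$ are small. They are not parallel, because $\lambda_1\lambda_2<0<\mu_1\mu_2$. The claim follows.

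By reflection in the plane $y=0$, the values of $\tau_1+\tau_2$ at $(s,s)$ and $(-s,-s)$ have opposite signs. On a semicircle joining these parameter points, the sum therefore vanishes at some point with $\theta_1\ne\theta_2$. There $\tau_1=-\tau_2\ne0$, and (3) holds.

The conics now cross at $q$. Their double intersection has thus split into $q$ and a nearby real point $q'\ne q$. Rotate the whole configuration about the third coordinate axis, and scale it about the origin, so that $(q')^*$ moves to $q$.

The axis of each $\Omega_j$ still passes through the origin, and its nearest point to $q$ is equidistant from $q$ and the origin. So $\Omega_j$ again has the form in Step 1, with nearby angles. We now have four simple intersections: $q$, the point $p^*\ne q$, and the nonreal pair. This situation and (3) persist on an open set of values of the six angles.

*Step 4: rational data.* Write (2) as $2l_j+g_j=0$, where
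$$l_j=(\lambda_j\sin\gamma_j-1)x+(\mu_j\sin\gamma_j)y,\qquad g_j=(\lambda_jx+\mu_jy)^2-x^2-y^2 .$$
Every intersection is a zero of the binary cubic form $l_1g_2-l_2g_1$. Its coefficients are rational functions of the tangents of the six half-angles. Consider the rational specialization, with $\varphi_1,\gamma_2$ acute, given by
$$\gamma_1=\theta_1=0,\quad \cot\varphi_1=\tfrac34,\quad \sin\gamma_2=\tfrac35,\quad \varphi_2=90^\circ-\gamma_2,\quad \sin\theta_2=-\tfrac45 .$$
At $x=1$ the form becomes
$$1+\left(\tfrac35y-1\right)\left(y^2+\tfrac7{16}\right)=\tfrac1{80}\,(48y^3-80y^2+21y+45).$$
The integer cubic has no root modulo $7$, so it is irreducible. By Gauss's lemma the cubic with indeterminate parameters is irreducible too.

Hilbert's theorem now gives rational half-angle tangents, within the open set of Step 3, for which the form is irreducible. The conics and $q$ are rational, so the other three intersections are permuted by Galois conjugation. At each of them $y/x$ has degree three. Hence $p^*$, and with it $p$, generates a cubic field.

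The circle through these three points is invariant under conjugation. So $C$ has a rational center and a rational squared radius. The lengths $|p-p_j|=b_j$ are rational as well.

Each of $C,\Omega_1,\Omega_2$ now has a rational center, a rational unit axis vector and a rational squared radius $r^2$. For rational $u>0$, the point of the axis at signed distance $(r^2/u-u)/2$ from the center is rational. Its distance from every point of the circle is $(r^2/u+u)/2$, which is also rational. Such points are dense on the axis, and we choose the six leaves among them. □

Scale the frame by an integer so that its segments have integer lengths of at least $100$, and disjoint segments are more than $5$ apart. Subdivide it into unit edges. Call the resulting tree $\Theta$, and let $N$ be its number of vertices.

The next lemma is the standard energy argument for cable networks; see Connelly [7].

**Lemma 8.** *With its leaves fixed, $\Theta$ has no other placement in which all edges have length at most $1$.*

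**Proof.** Give each edge $f$ the weight $\omega_f$ of its segment. Let $u_f$ be its vector, and $u'_f$ its vector in a competing placement. Balance at all non-leaf vertices gives $\sum_f\omega_fu_f\cdot(u'_f-u_f)=0$. Hence
$$\sum_f\omega_f|u'_f-u_f|^2=\sum_f\omega_f\left(|u'_f|^2-1\right)\le0 .$$
All edge vectors agree, and so do the placements. □

**Lemma 9.** *Suppose that $\varepsilon$ is smaller than a suitable absolute constant. Then each vertex of $\Theta$ can be assigned two rational terminals within distance $1$ of it so that the following holds. Every feasible tree for these $2N$ terminals with at most $N$ Steiner points consists of a placement of $\Theta$ with unchanged leaves, together with the edges from each vertex to its two terminals.*

**Proof.** For small $\varepsilon$, vertices of $\Theta$ at distance at most $5$ are at most $8$ edges apart. All estimates below therefore concern pieces of $\Theta$ of bounded size, and each comparison that we use has a fixed positive margin. We give the construction and the estimates for exact right angles, and perturb at the end.

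*The terminals.* At a junction, use coordinates in which the junction is the origin and its segments run along the first two coordinate axes. Number the four possible directions $1,\dots,4$ counterclockwise. Let $v_i=(i,0,0)$ be the vertices in direction $1$. Assign terminals as follows.

| Vertex | Terminals |
|---|---|
| junction | $J^\pm=(0,0,\pm1)$ |
| $v_1$ | $A_1^\pm=(13/11,0,0)\pm(0,9,6)/11$ |
| $v_2$ | $B_1^\pm=v_2\pm(0,7,24)/25$ |
| $v_3$ | $v_3\pm(0,-2,3)/\sqrt{13}$ |

Rotating about the third axis gives the terminals on the other segments, including $A_k^\pm$ and $B_k^\pm$.

Call a vertex *ordinary* if it is at least three edges from every junction. An ordinary vertex $v$ receives terminals $v\pm w_v$, where $w_v$ is a unit vector perpendicular to its segment. Between consecutive ordinary vertices, rotate $w_v$ about the segment by an angle in $[70^\circ,80^\circ]$ that is constant along the segment. There are more than $18$ steps, so this angle can be chosen to match the lines prescribed at both ends.

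*Distances.* Call two terminals *close* if they belong to different vertices and are at distance at most $2$.

A terminal of an ordinary vertex is close only to terminals of adjacent vertices. Indeed, from $v_2$ onward, the terminal lines at vertices two edges apart differ by at least $20^\circ$. The terminals of $v_3$ have squared distance $58/11$ from $A_1^\pm$, and are also more than $2$ from $J^\pm$ and from the terminals of the other segments.

Among the terminals $J,A,B$, every close pair includes an $A$-terminal. The squared distance from a $J$ to a $B$ is at least $4.08$, and that between $B$-terminals of different segments exceeds $5$.

The quarter-turn about the third axis and the half-turn about the first act transitively on the $A$-terminals of a degree-four junction. It is therefore enough to list the terminals close to $A_1^+$:

| Terminal | $J^+$ | $B_1^+$ | $B_2^+$ | $A_2^-$ |
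|---|---|---|---|---|
| Squared distance from $A_1^+$ | $2.27\ldots$ | $1.13\ldots$ | $3.70\ldots$ | $1.45\ldots$ |

All other terminals except $A_1^-$ have squared distance greater than $4.1$ from $A_1^+$. No two of the four listed terminals are close: the squared distances from $A_2^-$ to the first three are $4.45\ldots$, $4.47\ldots$ and $4.14\ldots$. A degree-three junction has a subset of this configuration. Thus all terminals are more than $1$ apart, and no three are pairwise close.

Define the *cell* of a vertex as the set of points within distance $1$ of both its terminals. The cell of $v_1$ lies in the ball of radius $2/11$ about $(13/11,0,0)$. Every other terminal is at distance at least $\sqrt{202}/11>13/11$ from that center. For a vertex not adjacent to a junction, the cell is the vertex itself.

Each cell is therefore more than $1$ from the terminals of other vertices. Cells of nonadjacent vertices are at least $(13\sqrt2-4)/11>1$ apart. Since no three terminals are pairwise close, it follows that no unit ball contains three terminals.

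*Pairing the terminals.* Let $T$ be a feasible tree with at most $N$ Steiner points. Each of the $2N$ terminals has a Steiner neighbor, and each Steiner point has at most two terminal neighbors. Hence there are exactly $N$ Steiner points, each *serves* exactly two terminals, and all terminals are leaves. The Steiner points induce a connected subtree.

Call a vertex of $\Theta$ *regular* if one Steiner point serves both its terminals. That point then lies in its cell. We show that every vertex is regular.

First consider an edge $uv$ of $\Theta$ between ordinary vertices. Each side of this edge has an even number of terminals. So zero or two of the served pairs cross it, and a crossing pair consists of a terminal of $u$ and a terminal of $v$.

Suppose that two pairs cross. Name the ends so that at least $20$ ordinary vertices follow $v$, the first being $w$. Measure position along the segment so that $u,v,w$ are at $0,1,2$. If a Steiner point serving a crossing pair has position $\xi$, projection perpendicular to the segment gives
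$$2\sin35^\circ\le\sqrt{1-\xi^2}+1 ,$$
and so $\xi<0.99$.

Both terminals of $v$ are now used, so no pair crosses $vw$. This edge thus divides the Steiner points into two nonempty classes. Near the edge, those on the side of $v$ have position less than $0.99$, since the remaining ones serve terminals at positions at most $-1$. Those on the side of $w$ serve both terminals of $w$ or a terminal at position at least $3$, so they have position at least $2$. No edge of $T$ can join the two classes, a contradiction.

Consequently every vertex at least four edges from all junctions is regular.

Next, move toward a junction. Suppose that $v_{i+1},\dots,v_{20}$ are regular, where $i\in\{1,2,3\}$. By connectivity, some Steiner point serving terminals on the junction side of $v_iv_{i+1}$ is adjacent to the Steiner point at one of these vertices. Both its terminals are within distance $2$ of that vertex.

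For $i=3$, only the terminals of $v_3$ qualify. For $i=2$, only $B_1^\pm$ qualify, because $|v_3-A_1^\pm|^2=47/11>4$. Hence $v_3$ and $v_2$ are regular on every segment.

For $i=1$, we obtain on each segment $k$ a Steiner point $a_k$ that serves terminals of type $J$ or $A$ and is adjacent to the second vertex of that segment. These points are distinct, since the second vertices are at least $2\sqrt2$ apart. None serves $J^\pm$, which are at distance $\sqrt5$ from the second vertices. So the $a_k$ serve all the $A$-terminals, and the junction is regular.

The Steiner point at the junction must be adjacent to some $a_k$. This $a_k$ is within distance $1$ of both the junction and the second vertex, so it lies at the first vertex. It therefore serves $A_k^\pm$.

The possible pairs of $A$-terminals are the consecutive pairs in the cycle
$$A_1^-,\ A_1^+,\ A_2^-,\ A_2^+,\ A_3^-,\ A_3^+,\ A_4^-,\ A_4^+ .$$
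At a degree-three junction this cycle becomes a path. A perfect matching that contains one pair $A_k^\pm$ consists entirely of such pairs. Hence all vertices are regular.

Cells of nonadjacent vertices are more than $1$ apart. The connected subtree on the Steiner points can thus use only edges of $\Theta$, and it must use all of them.

*Perturbation.* For an $\varepsilon$-square frame, rotate the pattern on each segment by $O(\varepsilon)$ so that it follows the actual segment. Then move each terminal by at most $\varepsilon$ to a rational point within distance $1$ of its vertex. At a leaf $v$, use $v\pm w$ with $w$ a rational unit vector. This is possible because rational points are dense on the unit sphere, and it keeps the cell of the leaf equal to $\{v\}$.

Local distances change by $O(\varepsilon)$. A point that was determined by two tangent unit balls is now determined up to $O(\sqrt\varepsilon)$. The constants do not depend on the segment lengths, so the argument remains valid for all sufficiently small $\varepsilon$. □

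For the terminals of Lemma 9, the vertices of $\Theta$ are the Steiner points of a feasible tree. By Lemmas 8 and 9, it is the only feasible tree with at most $N$ Steiner points. By Lemma 7, one of its Steiner points is irrational.

The same instance works in $\mathbb R^d$ for $d>3$, since projection onto the first three coordinates preserves rationality and lengthens no edge. Projection likewise deduces the case $d=1$ from Theorem 4. This establishes the following result.

**Theorem 10.** *There is an instance of STP-MSPBEL with $P\subset\mathbb Q^3$ and $R=1$ whose optimal tree is unique and has a Steiner point whose coordinates generate a cubic field. Every rational instance in $\mathbb R^d$ has a rational optimal tree if and only if $d\le2$.*

## 4. Conclusions

We have shown that restricting Steiner points to rational coordinates never increases the optimum of a rational instance of STP-MSPBEL in the Euclidean plane, and that it can increase the optimum in every higher dimension. The instance in space comes from an existence proof, and we have not estimated its size.

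The planar bound in Corollary 6 is exponential in the number of terminals, so it does not establish membership in NP in the bit model. A polynomial bound on the size of the rational branch points would do so. Whether such a bound holds remains open.
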